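# Riskless loss harvesting and American option pricing with capital gains taxes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a tax on realized capital gains changes the hedging prices of American options. The market has one stock, whose price is continuous and has continuous positive volatility. Trading is continuous, with no transaction costs or position limits. The investor chooses which lots to sell and may make wash sales, but is never long and short at once. Tax is assessed on a compact set of dates, and losses are carried forward. We prove that all American options have their tax-free upper and lower hedging prices if and only if this set has zero logarithmic capacity. This covers every finite calendar. The reason is that long positions alone can then realize any prescribed loss, almost surely, while the trading gain stays arbitrarily small. If losses are instead refunded at a year end and interest is positive, every such market, including that of Black and Scholes, has an arbitrage. For the Black–Scholes model without short sales and with a square-root price decline into the year end, we find the exact size of decline at which a pricing measure appears. Smaller positive declines give no free lunch with vanishing risk, and yet no pricing measure.

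**Key words** American options – capital gains taxes – exact tax basis – super-replication – tax arbitrage – logarithmic capacity – martingale measures.

## 1 Introduction

This paper studies the hedging of American options by an investor who pays tax on realized gains. Chalasani and Jha (2001) represented the upper and lower hedging prices under proportional transaction costs in discrete time, and Bouchard and Temam (2005) and Roux and Zastawniak (2009) extended their work. Chalasani and Jha asked what happens in continuous time, and what the hedging prices are under capital gains taxes. We take up the tax question in continuous time.

Without frictions, the hedging prices of an option with bounded continuous discounted payoff $G^*$ are

$$h_{\rm up}=\sup_{\tau}\sup_{\mathbf Q\in\mathcal P}\mathbb E^{\mathbf Q}G^*_\tau,\qquad h_{\rm low}=\sup_{\tau}\inf_{\mathbf Q\in\mathcal P}\mathbb E^{\mathbf Q}G^*_\tau, \tag{1.1}$$

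where $\tau$ ranges over stopping times and $\mathcal P$ is the set of equivalent local martingale measures (Kramkov, 1996). In continuous time, transaction costs destroy these formulas. However small the cost, the cheapest hedge of a call is to buy a share and hold it (Soner et al., 1995; Levental and Skorohod, 1997).

Taxes also threaten (1.1). A hedge may show a profit in one year and lose it in the next. If losses can only be carried forward, the first year's tax is never recovered.

Scholes (1976) and Jensen (2009) study valuation under linear taxes that are, in effect, charged as gains accrue. A tax on *realized* gains is different, because the investor controls its timing. Constantinides and Scholes (1980), Constantinides (1983) and Stiglitz (1983) show that offsetting positions allow tax to be deferred without risk: one closes the losing side and keeps the other. Later work commonly excludes this device by forbidding short sales.

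Dybvig and Koo (1996) model the *exact tax basis*, under which the investor selects the lots to be sold. Kühn and Ulbricht (2015) extend its accounting to continuous time. In discrete time, Kühn (2019) studies no-arbitrage when losses are refunded, and shows that it need not give a separating measure. Dimitrov and Kühn (2026) study loss carry-forward, and observe that redundant stocks can produce realized losses without risk.

Our main finding is that neither offsetting positions nor redundant assets are needed. One stock, held long, is enough. Suppose that the price moves like a Brownian motion and that tax is assessed at time 1. For $k=1,\dots,N$, buy $\varepsilon2^k/\sqrt N$ shares at time $1-4^{-k}$. The gains on these lots are weakly correlated, and their sum has variance at most $3\varepsilon^2$. Selling only the losing lots at time 1 realizes an expected loss of $\varepsilon\sqrt{N/(2\pi)}$. Thus risk diversifies across time scales, while realized losses add up.

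We turn this observation into an almost sure statement, and find exactly the calendars for which it holds. In the model of Sections 2, 3 and 7, the following are equivalent for a compact set $D$ of assessment dates (Theorems 6.2 and 8.1):

1. $D$ has zero logarithmic capacity.
2. Any loss can be realized at all dates of $D$, almost surely, with an arbitrarily small trading gain.
3. Every American option has its tax-free upper and lower hedging prices.

The market may be incomplete and the payoff path-dependent. The results assume continuous prices with continuous positive volatility, unlimited leverage, free wash sales and no transaction costs.

### 1.1 Outline of the paper

Sections 2 and 3 describe the market and the accounting. Section 4 bounds the gain that a position can leave unrealized. Section 5 constructs, for a calendar of zero capacity, purchases that succeed with high probability. Section 6 makes the success almost sure without allowing the risk to grow.

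Section 7 defines the hedging prices, and Section 8 proves the main theorem. Section 9 treats value functions that are convex and decay in time, as for Black–Scholes puts and calls. For these, the seller's price is tax-free under *every* calendar.

Section 10 considers a year-end tax that refunds losses, with positive interest. This creates arbitrage in every market of Section 2. We then add a term $a\sigma\sqrt{t_1-t}$ to the Black–Scholes log price before the year end $t_1$. Without short sales, a pricing measure exists exactly when $a\Phi(a)\ge\kappa\varphi(a)$, where $\kappa$ is the value of deferral and $\Phi,\varphi$ are the standard normal distribution function and density. Section 11 gives examples, and Section 12 concludes. The standard results that we use are stated in Appendix A.

## 2 Market model

We work on $[0,T]$, with a filtration $(\mathcal F_t)$ that satisfies the usual conditions and has $\mathcal F_0$ trivial. The interest rate is a constant $r\ge0$. For a process $Z$ we write $Z_t^*:=e^{-rt}Z_t$. The stock price is positive, and under some equivalent measure it satisfies

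$$dS_t=S_t(r\,dt+\sigma_t\,dW_t). \tag{2.1}$$

Here $W$ is a Brownian motion and $\sigma$ is adapted, continuous and strictly positive. The filtration may be larger than that of $W$. Only null sets matter for hedging, so we call this measure $\mathbf P$.

A **position** is a predictable process $\Delta$ with $\int_0^T\Delta_t^2dt<\infty$ a.s. It is the net number of shares held. Its discounted **trading gain** is

$$\Gamma^\Delta_t:=\int_0^t\Delta_s\,dS^*_s .$$

A position is **admissible** if $\Gamma^\Delta$ is bounded below by a constant.

## 3 Tax lots and calendars: Definitions

**Definition 3.1** Fix a path and a time $t$. A **long inventory** for $\Delta$ is a finite list of sizes $n_i\ge0$ and dates $s_i\in[0,t]$ such that

$$\sum_{i:\,s_i<s}n_i\le\Delta_s^+\qquad\text{for all }s\in(0,t].$$

Its gain is $\sum_in_i(S_t-S_{s_i})$. A **short inventory** is defined with $\Delta^-$ in place of $\Delta^+$, and its gain is $\sum_in_i(S_{s_i}-S_t)$. The **book gain** $U^\Delta_t\ge0$ is the supremum of the gains of all inventories.

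The constraint says that a share still held at $t$ has been held since its purchase. So no rule for selecting lots leaves more than $U_t^\Delta$ unrealized.

One adapted rule attains this bound at all times. It sells the newest shares first, and it sells and rebuys any share that shows a loss (a *wash sale*). To see this for $\Delta_t>0$, let $\theta(y):=\sup\{s\in(0,t]:\Delta_s<y\}$, with $\sup\emptyset=0$. The $y$-th oldest share of any inventory has date at least $\theta(y)$, and the rule gives that share the lowest price on $[\theta(y),t]$ as its basis. Riemann sums then give

$$U^\Delta_t=\int_0^{\Delta_t}\Big(S_t-\min_{[\theta(y),t]}S\Big)\,dy .$$

This is the book profit of Kühn and Ulbricht (2015). Short positions are symmetric.

If $\Delta$ has finitely many steps, one can instead wash the $j$-th lot only when its loss reaches $2^{-j}$. This takes finitely many trades and leaves at least $U^\Delta_t-1$ unrealized.

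**Definition 3.2** A **calendar** is a non-empty compact set $D\subset(0,T)$. It is **polar**, or has zero logarithmic capacity, if every probability measure $\mu$ on $D$ has infinite **energy**

$$\iint\log\frac{T}{|s-t|}\,\mu(ds)\,\mu(dt).$$

Countable calendars are polar, and so are some Cantor sets. Sets of positive Hausdorff dimension are not. In particular, a polar calendar has Lebesgue measure zero.

**Definition 3.3** A calendar allows **riskless harvesting** if for all $K,\varepsilon>0$ there is a position $H\ge0$ such that, almost surely,

$$\max_{t\le T}|\Gamma^H_t|\le\varepsilon\qquad\text{and}\qquad U^H_t\ge K\ \text{ for all }t\in D.$$

Realized gain is total gain minus book gain. Such a position therefore shows a realized loss of at least $K-e^{rT}\varepsilon$ at every date of $D$.

## 4 Useful properties

Call a continuous process **regular** if it is a martingale whose quadratic variation has density between $1/L$ and $L$, for some constant $L\ge1$. In the regular case, $c$ and $C$ denote positive constants that depend only on $L$.

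**Remark 4.1** To prove convergence in probability of functionals of the paths of $S$ and of given positions, we may assume that $S$ is regular. Indeed, stop $S$ when it reaches $L$ or when $\sigma^2S^2$ leaves $(1/L,L)$, and continue it with the increments of $W$. The new process has bounded drift, so by Girsanov's theorem it is regular under an equivalent measure. It coincides with $S$ with probability tending to 1 as $L\to\infty$.

For $s\le t$ let $\varrho^t_s:=\max_{[s,t]}S-\min_{[s,t]}S$. This is continuous and non-increasing in $s$. Define

$$A_t(\Delta):=\int_0^t|\Delta_s|\,(-d_s\varrho^t_s).$$

**Proposition 4.2** *We have $U_t^\Delta\le A_t(\Delta)$. Moreover, for $0<u<t$,*

$$U^\Delta_t\le A_t(\Delta1_{(u,t]})+\varrho^t_0\inf_{(u,t]}|\Delta| . \tag{4.1}$$

*Proof* A lot of size $n_i$ and date $s_i$ has gain at most $n_i\varrho^t_{s_i}=n_i\int_{s_i}^t(-d_s\varrho^t_s)$. Summing and using the inventory constraint gives the first bound. For (4.1), apply this to the lots with $s_i\ge u$. The other lots have total size at most $\inf_{(u,t]}|\Delta|$. ■

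**Proposition 4.3** *Let $\mu$ be a probability measure on $D$ of finite energy. If $\int_0^T(\Delta^n_s)^2ds\to0$ in probability, then $\int A_t(\Delta^n)\,\mu(dt)\to0$ in probability.*

*Proof* Assume that $S$ is regular. Fix $t$ and put $J_s:=\min_{[s,t]}S$. For $s<u<t$,

$$J_u-J_s=\big(d-(S_u-J_u)\big)^+,\qquad d:=S_u-\min_{[s,u]}S .$$

Given $\mathcal F_u$, the increment of $S$ on $[u,t]$ is a Brownian motion run for time at least $(t-u)/L$. Hence $\mathbf P(S_u-J_u<y\mid\mathcal F_u)\le Cy/\sqrt{t-u}$. Integrating over $y\in(0,d)$ and using Doob's inequality,

$$\mathbb E(J_u-J_s\mid\mathcal F_s)\le \frac{C\,\mathbb E(d^2\mid\mathcal F_s)}{\sqrt{t-u}}\le\frac{C(u-s)}{\sqrt{t-u}} .$$

Summing over fine partitions of $[s,u]$ improves the right side to $C\int_s^u(t-v)^{-1/2}dv$, and this extends to $u=t$ by continuity. The future maximum is handled in the same way. By Theorem A.2,

$$\mathbb E A_t(\Delta)\le C\,\mathbb E\int_0^t\frac{|\Delta_s|}{\sqrt{t-s}}\,ds. \tag{4.2}$$

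Let $g(s):=\int_{t>s}(t-s)^{-1/2}\mu(dt)$. Since

$$\int_0^{t\wedge t'}\frac{ds}{\sqrt{(t-s)(t'-s)}}\le2+\log\frac T{|t-t'|},$$

finite energy gives $g\in L^2[0,T]$. By (4.2) and the Cauchy–Schwarz inequality,

$$\mathbb E\int A_t(\Delta)\,\mu(dt)\le C\|g\|_2\Big(\mathbb E\int_0^T\Delta_s^2\,ds\Big)^{1/2}.$$

Apply this to $\Delta^n$, set to zero once $\int_0^\cdot(\Delta^n_s)^2ds$ reaches 1. The right side tends to zero by bounded convergence, and the truncation has an effect with probability tending to zero. ■

## 5 Ladders

For an interval $I=[b,b+\ell)$, put $s_I:=b-\ell$ and $\tilde I:=(b-\ell,b+2\ell]$. Fix a continuous function $\chi_I$, with values in $[0,1]$, that equals 1 on $I$ and vanishes outside $\tilde I$.

**Definition 5.1** A **ladder** is a finite family of intervals $I$ that meet $D$ and have $\tilde I\subset(0,T)$, together with deterministic sizes $n_I\ge0$. Its **mesh** is the largest length of an interval $\tilde I$. Its position and its **yield** are

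$$H_t:=\sum_In_I1_{\tilde I}(t),\qquad \Lambda_t:=\sum_In_I\chi_I(t)(S_t-S_{s_I})^+ .$$

The yield is continuous and adapted. The lots with $t\in\tilde I$ and $S_t>S_{s_I}$ form an inventory, so $U^H_t\ge\Lambda_t$.

The sizes below come from an equilibrium measure on a tree of intervals. The comparison between tree energy and logarithmic energy is known; see Benjamini and Peres (1992). We prove the part that we need.

**Theorem 5.2 (Ladders for polar calendars)** *If $D$ is polar, there is a sequence of ladders, depending only on $D$, along which the mesh tends to 0, $\int_0^TH_t^2dt\to0$, and $\min_{t\in D}\Lambda_t\to\infty$ in probability.*

*Proof* We construct one ladder for each large integer $p$.

*The sizes.* For $k\ge1$ let $\ell_k:=16^{-p-k}$. Let $\mathcal I_k$ be the set of intervals $[j\ell_k,(j+1)\ell_k)$ that meet $D$. For $t\in D$, let $I_k(t)\in\mathcal I_k$ be the one containing $t$. Define

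$$E_N:=\min_\mu\sum_{k=1}^N\sum_{I\in\mathcal I_k}\mu(I)^2,$$

where $\mu$ ranges over probability measures on $D$. Only the masses of the finitely many intervals in $\mathcal I_N$ matter, so a minimizer $\mu_N$ exists.

We claim that the non-decreasing sequence $E_N$ is unbounded. For any $\mu$,

$$(\mu\otimes\mu)\{|s-t|<\ell_k\}\le3\sum_{I\in\mathcal I_k}\mu(I)^2 .$$

The set on the left is open. If $E_N$ were bounded, a weak limit point $\nu$ of the $\mu_N$ would therefore satisfy $\sum_k(\nu\otimes\nu)\{|s-t|<\ell_k\}<\infty$. Then $\nu$ would have finite energy, which is impossible.

Choose $N$ with $E:=E_N\ge p$, and write $\mu=\mu_N$. Moving $\mu$ toward the point mass at $t$ cannot decrease the sum being minimized. Differentiating, we get

$$\sum_{k=1}^N\mu(I_k(t))\ge E\qquad\text{for all }t\in D. \tag{5.1}$$

The ladder consists of the intervals $I\in\mathcal I_k$, $k\le N$, with

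$$n_I:=E^{-3/4}\mu(I)\,\ell_k^{-1/2}.$$

Its mesh is $3\ell_1$, which tends to 0 as $p\to\infty$.

*The risk.* Let $I\in\mathcal I_k$ and $I'\in\mathcal I_m$ with $m\ge k$. The length of $\tilde I\cap\tilde I'$ is at most $3\ell_m$. It is zero unless $I'$ lies in one of the five consecutive grid intervals of level $k$ centred on $I$. The total contribution of such pairs to $\int H^2$ is thus at most

$$E^{-3/2}\cdot3\cdot4^{k-m}\cdot5\sum_{I\in\mathcal I_k}\mu(I)^2 .$$

Summing over $m\ge k$ and over $k$, and doubling, gives $\int H^2\le40E^{-1/2}$.

*The yield on one interval.* Assume that $S$ is regular. Fix $I\in\mathcal I_m$, with ancestors $I_1\supset\dots\supset I_m=I$. Put $s_k:=s_{I_k}$ for $k\le m$, and let $s_{m+1}$ be the left end of $I$. Then $\ell_k/2\le s_{k+1}-s_k\le2\ell_k$. For $t\in I$ define

$$x_k(t):=\frac{S_t-S_{s_k}}{\sqrt{\ell_k}},\qquad z_k:=\frac{S_{s_{k+1}}-S_{s_k}}{\sqrt{\ell_k}},\qquad \beta:=\sup_{t\in I}\frac{|S_t-S_{s_{m+1}}|}{\sqrt{\ell_m}} .$$

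We have $x_k(t)\ge z_k-\sum_{j=k+1}^m4^{k-j}z_j^--4^{k-m}\beta$. Taking positive parts and summing,

$$\sum_{k=1}^mx_k(t)^+\ge\sum_{k=1}^m\Big(z_k^+-\tfrac13z_k^-\Big)-\tfrac43\beta. \tag{5.2}$$

Given $\mathcal F_{s_k}$, the variable $z_k$ has mean 0, variance at least $1/(2L)$, and fourth and tenth moments at most $C$. By Hölder's inequality, its conditional mean absolute value is bounded below. Hence, for a suitable $c>0$,

$$\mathbb E\big(z_k^+-\tfrac13z_k^-\,\big|\,\mathcal F_{s_k}\big)=\tfrac13\mathbb E\big(|z_k|\,\big|\,\mathcal F_{s_k}\big)\ge3c .$$

Subtracting these conditional means from the sum on the right of (5.2) leaves a martingale. By Burkholder's inequality, its tenth moment is at most $Cm^5$. Also $\mathbb E\beta^{10}\le C$. So, except with probability $Cm^{-5}$,

$$\sum_{k=1}^mx_k(t)^+\ge cm\qquad\text{for all }t\in I. \tag{5.3}$$

*The yield on all of $D$.* Call $I\in\mathcal I_m$ *heavy* if $\mu(I)\ge m^{-3}$. There are at most $m^3$ heavy intervals at level $m$. With probability at least $1-C/E$, therefore, (5.3) holds for every heavy interval at every level $m>E/2$. We work on this event.

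Fix $t\in D$. Put $w_k:=\mu(I_k(t))$ for $k\le N$, $w_{N+1}:=0$, and $d_m:=w_m-w_{m+1}\ge0$. Then $\sum d_m\le1$, and $\sum md_m=\sum w_k\ge E$ by (5.1). The levels $m\le E/2$ contribute at most $E/2$ to $\sum md_m$. The levels where $I_m(t)$ is not heavy contribute at most $\sum m^{-2}<2$. Thus

$$E^{3/4}\Lambda_t\ge\sum_{k=1}^Nw_kx_k(t)^+=\sum_{m=1}^Nd_m\sum_{k=1}^mx_k(t)^+\ge c\,(E/2-2).$$

Since $E\ge p$, the theorem follows. ■

## 6 Riskless harvesting

A ladder can fail, whereas a hedge must work almost surely. We therefore watch each ladder through a continuous safety process, and start a finer ladder when that process gets low. Continuity ensures that the warning comes strictly before any failure.

**Theorem 6.1 (Harvesting alongside any position)** *Let $D$ be polar. Let $\Delta$ be a position, $K$ a continuous adapted process, and $\varepsilon>0$. There is a position $\Delta'$ such that, almost surely,*

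$$\max_{t\le T}|\Gamma^{\Delta'}_t-\Gamma^\Delta_t|\le\varepsilon\qquad\text{and}\qquad U^{\Delta'}_t\ge K_t\ \text{ for all }t\in D .$$

*If $\Delta=0$, then $\Delta'\ge0$, and almost every path of $\Delta'$ is a step function with finitely many steps.*

*Proof* We choose ladders $(H^j,\Lambda^j)$ inductively. Ladder $j$ has mesh at most $\delta_j$ and is active on a stochastic interval $(\zeta_j,\rho_j]$. Stopping times equal $\infty$ if their defining event never occurs.

The original position is closed whenever an active ladder holds shares. With $O_j:=\{t:H^j_t>0\}$, define

$$B^j:=\Delta\prod_{i\le j}\big(1-1_{O_i\cap(\zeta_i,\rho_i]}\big),\qquad \Delta^j:=B^j+\sum_{i\le j}H^i1_{(\zeta_i,\rho_i]} .$$

Thus $B^0=\Delta^0=\Delta$. Given $\zeta_j$ and ladder $j$, put

$$R^j_t:=\max_{u\le t}\Big|\int_0^u1_{\{s>\zeta_j\}}\big(H^j_s-B^{j-1}_s1_{O_j}(s)\big)\,dS^*_s\Big| .$$

Let $\rho_j$ be the first time at which $R^j$ reaches $\varepsilon_j:=2^{-j}\varepsilon$. Then

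$$|\Gamma^{\Delta^j}-\Gamma^{\Delta^{j-1}}|\le\varepsilon_j . \tag{6.1}$$

Say that ladder $j$ *covers* a date $t\in D$ if $\zeta_j+\delta_j\le t\le\rho_j$ and $\Lambda^j_t\ge K_t$. In that case each of its lots with $t\in\tilde I$ has $(s_I,t]\subset O_j\cap(\zeta_j,\rho_j]$, unless its size is zero. On this set $\Delta^m\ge H^j$ for all $m\ge j$. The winning lots are therefore an inventory for $\Delta^m$, and $U^{\Delta^m}_t\ge K_t$.

We also construct continuous adapted processes $0\le c^0\le c^1\le\dots\le1$ with the following property:

$$t\in D\ \text{ and }\ c^j_t>0\quad\Longrightarrow\quad\text{one of the first $j$ ladders covers }t. \tag{6.2}$$

Start with $c^0_t:=\min(1,\operatorname{dist}(t,D))$, and put $\gamma_j:=2^{-j-1}c^0_0>0$. At stage $j\ge1$ let

$$\zeta_j:=\inf\{t:c^{j-1}_t\le\gamma_{j-1}\}.$$

We arrange that each of the following three events has probability at least $1-2^{-j}$:

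- (a) $c^{j-1}>\gamma_j$ on $[0,(\zeta_j+2\delta_j)\wedge T]$;
- (b) $R^j_T\le\varepsilon_j/2$;
- (c) $\Lambda^j_t-K_t+a_j\operatorname{dist}(t,D)\ge1$ for all $t\le T$, where $a_j$ is a constant.

Since $c^{j-1}$ is continuous and at least $2\gamma_j$ up to $\zeta_j$, a small enough $\delta_j$ gives (a).

Next take ladder $j$ far along the sequence of Theorem 5.2, with mesh at most $\delta_j$. The integrand in $R^j$ has squared time integral at most $2\int(H^j)^2+2\int_{O_j}\Delta^2$. This tends to zero along the sequence, because $O_j$ lies in a shrinking neighbourhood of the compact null set $D$. Theorem A.1 then gives (b).

We may also require that $\min_D(\Lambda^j-K)\ge2$ with probability greater than $1-2^{-j}$. On that event, continuity and compactness show that (c) holds for all large $a_j$. So a large constant $a_j$ gives (c).

Now define

$$c^j_t:=c^{j-1}_t\vee\min\Big\{1,\ \frac{(t-\zeta_j-\delta_j)^+}{\delta_j},\ 2-\frac{2R^j_t}{\varepsilon_j},\ \Lambda^j_t-K_t+a_j\operatorname{dist}(t,D)\Big\}.$$

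If the minimum is positive at $t\in D$, then ladder $j$ covers $t$. So (6.2) is preserved.

When (a), (b) and (c) all hold, $c^j>\gamma_j$ up to time $\zeta_j+2\delta_j$, and $c^j=1$ afterwards. Hence $\mathbf P(\zeta_{j+1}<\infty)\le3\cdot2^{-j}$. The times $\zeta_j$ are non-decreasing, so almost surely there is an $m$ with $\zeta_j=\infty$ for all $j>m$. Then $c^m>0$ everywhere, every date of $D$ is covered, and $\Delta^j=\Delta^m$ for all $j\ge m$.

The limit $\Delta':=\lim_j\Delta^j$ is thus a position with the required book gains. The bound on its trading gain follows from (6.1) and Theorem A.1. The last assertion holds because only finitely many ladders are started. ■

**Theorem 6.2 (Capacity criterion)** *A calendar allows riskless harvesting if and only if it is polar.*

*Proof* Sufficiency is Theorem 6.1 with $\Delta=0$. Conversely, suppose that $|\Gamma^{H^n}|\le1/n$ and $U^{H^n}\ge1$ on $D$. By Theorem A.1, $\int(H^n)^2\to0$ in probability. By Proposition 4.2, $A_t(H^n)\ge1$ on $D$. Proposition 4.3 then shows that $D$ carries no probability measure of finite energy. ■

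## 7 Hedging and the pricing problem

Fix a calendar $D$ and a tax rate $\alpha\in[0,1)$. Consider an initial wealth $x$, an admissible position $\Delta$, and a cumulative tax payment $\Theta$. The process $\Theta$ is adapted, right-continuous and non-decreasing, with $\Theta_0=0$. The **value** $V$ and the cumulative **realized income** $Y$ are given by

$$V^*_t:=x+\Gamma^\Delta_t-\int_{(0,t]}e^{-rs}d\Theta_s,\qquad Y_t:=V_t+\Theta_t-x-U^\Delta_t .$$

Thus income consists of net interest and realized trading gains. We call $(x,\Delta,\Theta)$ a **portfolio** if, almost surely,

$$\Theta_t\ge\alpha Y_t\qquad\text{for all }t\in D. \tag{7.1}$$

Because $\Theta$ cannot decrease, losses offset later gains but are never refunded. This is the rule of Dimitrov and Kühn (2026), applied on $D$, with overpayment allowed as free disposal.

An **American option** is a non-negative, adapted, right-continuous payoff process $G$. Following Chalasani and Jha (2001), we define

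$$h_{\rm up}(\alpha):=\inf\{x:\ \text{some portfolio starting at $x$ has }V_\tau\ge G_\tau\text{ for all }\tau\},$$

$$h_{\rm low}(\alpha):=\sup\{x:\ \text{some portfolio starting at $-x$ has }V_\tau+G_\tau\ge0\text{ for some }\tau\}.$$

Here $\tau\le T$ is a stopping time, and the inequalities hold almost surely.

These conditions also provide for a final settlement at exercise, when all lots are closed and the premium and payoff enter taxable income. The seller's total income is then $V_\tau+\Theta_\tau-G_\tau$. The tax still due is at most $\alpha(V_\tau-G_\tau)$, which can be paid from the surplus. The buyer's case is the same, with $V_\tau+G_\tau$.

For $\alpha=0$ one may take $\Theta=0$, which gives the usual tax-free prices. Since taxes only reduce the value,

$$h_{\rm low}(\alpha)\le h_{\rm low}(0),\qquad h_{\rm up}(0)\le h_{\rm up}(\alpha). \tag{7.2}$$

## 8 Representations of the hedging prices

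**Theorem 8.1 (Hedging prices under a capital gains tax)** *In the market of Section 2, let $0<\alpha<1$.*

1. *If $D$ is polar, then $h_{\rm up}(\alpha)=h_{\rm up}(0)$ and $h_{\rm low}(\alpha)=h_{\rm low}(0)$ for every American option. For bounded continuous $G$, the prices are given by (1.1).*
2. *If $D$ is not polar, there is a bounded continuous $G$ with*
$$h_{\rm low}(\alpha)<h_{\rm low}(0)=h_{\rm up}(0)<h_{\rm up}(\alpha).$$

*Proof* For the first statement, take any $x\in\mathbb R$, any admissible $\Delta$ and any $\varepsilon>0$. Apply Theorem 6.1 with

$$K_t:=e^{rt}(x+2\varepsilon+\Gamma^\Delta_t)-(x+\varepsilon).$$

The resulting position $\Delta'$ is admissible. The discounted value of $(x+\varepsilon,\Delta',0)$ lies between $x+\Gamma^\Delta$ and $x+2\varepsilon+\Gamma^\Delta$. Its realized income on $D$ is at most $K_t-U^{\Delta'}_t\le0$, so (7.1) holds.

Thus every tax-free portfolio is dominated at all times by a taxed portfolio that starts with $\varepsilon$ more. With (7.2), this proves both equalities. The representation is Theorem A.3.

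For the second statement, we use an option whose hedge finishes trading before the first assessment. Put $d_0:=\frac12\min D$, $d_1:=\max D$ and $q:=e^{-rT}$. Let $\theta$ be the first time at which $|S^*-S_0|=w$, capped at $d_0$. As $w\to0$, the probability of reaching this level tends to 1. The stopped process is a bounded martingale, so for small $w$ both events

$$\Omega_\pm:=\{S^*_\theta-S_0=\pm w\}$$

have positive probability. Fix such a $w$, and define

$$M_t:=(1+q)w+S^*_{t\wedge\theta}-S_0,\qquad G^*_t:=M_t\,\frac{(t-d_1)^+}{T-d_1}.$$

Then $M$ is a bounded martingale, $M\ge qw$, $G^*\le M$ and $G^*_T=M_T$. The positions $\pm1_{(0,\theta]}$ replicate $\pm M$, and admissible gains are supermartingales. So both tax-free prices equal $M_0$.

Suppose that one of the taxed prices also equals $M_0$. Below, the upper sign refers to the seller and the lower sign to the buyer. There are hedges $(\pm M_0+\eta_n,\Delta^n,\Theta^n)$ with $\eta_n\to0$. Let $\tau_n$ be the buyer's exercise time, or $T$ for the seller. The process

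$$Z^n:=\eta_n+\Gamma^{\Delta^n}\mp(M-M_0)$$

is a local martingale bounded below. The hedging condition gives

$$Z^n_{\tau_n}\ge q\,\Theta^n_{\tau_n}+(M_{\tau_n}-G^*_{\tau_n})\ge0. \tag{8.1}$$

So $Z^n$ stopped at $\tau_n$ is a non-negative supermartingale starting at $\eta_n$, and its maximum tends to zero in probability.

Since $M-G^*\ge qw$ on $[0,d_1]$, (8.1) gives $\mathbf P(\tau_n\le d_1)\to0$. It also gives $\Theta^n_{d_1}\to0$ in probability. Since $M$ is constant after $d_0$, Theorem A.1 gives $\int_{d_0}^{d_1}(\Delta^n_s)^2ds\to0$ in probability.

Apply (4.1) with $u=d_0$, bounding the infimum by the root mean square of $\Delta^n$ on $(d_0,2d_0]$. Then integrate against a measure of finite energy on $D$. By Proposition 4.3,

$$\inf_{t\in D}U^{\Delta^n}_t\to0\quad\text{in probability}.$$

Finally, with an error that tends to zero in probability uniformly over $t\in D$,

$$Y^n_t=\pm(e^{rt}M_t-M_0)-U^{\Delta^n}_t+o(1). \tag{8.2}$$

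On $\Omega_\pm$ the first term is at least $qw$. By (7.1), $\Theta^n_{d_1}\ge\alpha qw-o(1)$ on this event of positive probability. This contradicts $\Theta^n_{d_1}\to0$. ■

The hedges in the first statement never show positive income at an assessment. They therefore work equally well for any tax schedule that charges nothing until cumulative income is positive, and never more than that income.

## 9 The case of convex payoffs

For puts and calls the seller needs no ladder. The ordinary delta hedge already leaves its gains unrealized. Kühn and Ulbricht (2015, Section 7) compute the taxes of positions that are fixed increasing functions of the price. Here the hedge also depends on time, and time decay supplies the inequality that we need.

Suppose that the option has a tax-free value function $v(t,y)\ge0$ with the following properties:

1. $v$ is continuous, non-increasing in $t$, convex in $y$, and differentiable in $y$ for $t<T$.
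2. $v(0,S_0)=h_{\rm up}(0)$ and $v(t,S_t)\ge G_t$.
3. With $\Delta_t:=v_y(t,S_t)$, we have $e^{-rt}v(t,S_t)=v(0,S_0)+\Gamma^\Delta_t-F_t$ for a continuous non-decreasing process $F$ with $F_0=0$.

These are standard properties of the American put and call when $\sigma$ is constant (Karatzas and Shreve, 1998, Chapter 2).

**Theorem 9.1 (Seller's price for every calendar)** *Under these assumptions, $h_{\rm up}(\alpha)=h_{\rm up}(0)$ for every calendar and every $\alpha<1$. The delta hedge attains this price.*

*Proof* Derivatives of convergent differentiable convex functions converge locally uniformly, so $\Delta$ is continuous on $[0,T)$. We claim that

$$U^\Delta_t\ge v(t,S_t)-v(0,S_0)\qquad\text{for }t<T. \tag{9.1}$$

Whenever $\Delta_s=0$, the point $S_s$ minimizes $v(s,\cdot)$. Hence

$$v(s,S_s)\le v(s,S_0)\le v(0,S_0). \tag{9.2}$$

This proves (9.1) when $\Delta_t=0$.

Otherwise put $\eta:=\Delta_t/m$. For $j=0,\dots,m$, let $s_j$ be the last time in $[0,t]$ at which $\Delta_s/\eta\le j$, or 0 if there is none. Then $s_0\le\dots\le s_m=t$, and $\Delta_{s_j}=j\eta$ whenever $s_j>0$. Time decay and convexity give

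$$v(s_{j+1},S_{s_{j+1}})-v(s_j,S_{s_j})\le v(s_{j+1},S_{s_{j+1}})-v(s_{j+1},S_{s_j})\le(j+1)\eta\,(S_{s_{j+1}}-S_{s_j}).$$

If $s_{j+1}=0$, all three terms vanish. Summing, and using (9.2) at $s_0$ when $s_0>0$,

$$v(t,S_t)-v(0,S_0)\le\eta\sum_{j=0}^{m-1}(S_t-S_{s_j}).$$

Lots of size $|\eta|$ dated $s_1,\dots,s_{m-1}$ form an inventory. So the right side is at most $U^\Delta_t+|\eta|\varrho^t_0$. Letting $m\to\infty$ proves (9.1).

Now take $x=v(0,S_0)$ and $\Theta_t=\int_0^te^{rs}dF_s$. Then $V_t=v(t,S_t)\ge G_t$. By (9.1), $Y_t\le\Theta_t$, so (7.1) holds. ■

Example 11.1 shows that the buyer has no such protection.

## 10 Refunds and the absence of arbitrage

We now let the tax be linear, so that a loss earns a refund. Assume $r>0$ and $0<\alpha<1$. There is one year end $t_1\in(0,T)$ and a final settlement at $T$.

Start with zero wealth and an admissible position $\Delta$. Write

$$g_1:=e^{rt_1}\Gamma^\Delta_{t_1},\qquad g_2:=e^{rT}(\Gamma^\Delta_T-\Gamma^\Delta_{t_1}),\qquad U:=U^\Delta_{t_1},\qquad R:=e^{r(T-t_1)}.$$

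The tax paid at $t_1$ is $\alpha(g_1-U)$, which may be negative. After allowing for interest on this payment, total income by $T$ is $Rg_1+g_2-\alpha(R-1)(g_1-U)$. The investor keeps the fraction $1-\alpha$ of it. So the final wealth is

$$X^\Delta=(1-\alpha)\big[\lambda(g_1+\kappa U)+g_2\big],\qquad\lambda:=R-\alpha(R-1),\quad\kappa:=\frac{\alpha(R-1)}{\lambda}. \tag{10.1}$$

**Theorem 10.1 (Arbitrage without short sales)** *In every market of Section 2, under this tax, for every $\varepsilon>0$ there is a position $H\ge0$ with $|\Gamma^H|\le\varepsilon$ and $X^H\ge1$ almost surely. Almost every path of $H$ has finitely many steps.*

*Proof* Apply Theorem 6.1 with $D=\{t_1\}$, $\Delta=0$ and a large constant $K$. In (10.1), $g_1$ and $g_2$ are bounded independently of $K$, while $U\ge K$. ■

No equivalent change of drift removes this arbitrage. Inequality (4.2) suggests why: the right to choose lots acts like an extra drift of order $(t_1-t)^{-1/2}$, which is not square integrable. Such drifts are a known source of arbitrage in frictionless markets (Delbaen and Schachermayer, 1995).

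We therefore leave the setting of Section 2 and give the stock an opposing drift. For constants $b\in\mathbb R$, $\sigma>0$ and $a>0$, let

$$\frac{dS_t}{S_t}=\big(b-\sigma a\,k(t)\big)dt+\sigma\,dW_t,\qquad k(t):=\frac{1_{\{t<t_1\}}}{2\sqrt{t_1-t}} . \tag{10.2}$$

Over the last $\delta$ units of the year, this lowers the log price by $a\sigma\sqrt\delta$. For the economics of tax trading at the turn of the year, see Constantinides (1984).

For the rest of this section, positions are non-negative and admissible, with $\int\Delta k\,dt<\infty$ a.s. A **pricing measure** is an equivalent probability measure $\mathbf Q$ with $\mathbb E^{\mathbf Q}X^\Delta\le0$ for all such positions.

Put $m(a):=\varphi(a)/\Phi(a)$. The next calculation uses a self-similar solution of the kind found in Shepp (1969).

**Proposition 10.2** *Let $\xi_t:=W_t+a\sqrt{t_1-t}$. For $s\le t_1$,*

$$\mathbb E\Big(\xi_{t_1}-\min_{[s,t_1]}\xi\Big)=m(a)\sqrt{t_1-s}.$$

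*Proof* For $y\ge0$ let

$$f(y):=y-a+\frac{\varphi(y-a)-(y-a)\Phi(a-y)}{\Phi(a)} .$$

Then $f'(y)=1-\Phi(a-y)/\Phi(a)$ lies in $[0,1]$, and

$$f''+(y-a)f'-f=0,\qquad f'(0)=0,\qquad f(0)=m(a).$$

Let $Z_t:=\xi_t-\min_{[s,t]}\xi$. By Itô's formula, $\sqrt{t_1-t}\,f(Z_t/\sqrt{t_1-t})$ is a martingale on $[s,t_1)$, bounded in $L^2$. The reflection term vanishes because $f'(0)=0$. Since $f(y)-y$ is bounded, this martingale converges to $Z_{t_1}$. ■

**Theorem 10.3 (The year-end threshold)** *Let $a_*$ be the unique positive solution of $a\Phi(a)=\kappa\varphi(a)$. In the market (10.2), without short sales and under the refundable tax above:*

1. *If $a\ge a_*$, a pricing measure exists.*
2. *If $0<a<a_*$, there is no pricing measure. In fact, there are positions whose final wealths are bounded below by one constant and exceed a fixed positive constant with probability tending to 1.*
3. *For every $a>0$ there is no free lunch with vanishing risk: if $X^{\Delta^n}\ge-\varepsilon_n$ and $\varepsilon_n\to0$, then $X^{\Delta^n}\to0$ in probability.*

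*Proof* The function $m$ is decreasing on $(0,\infty)$. So $a_*$ is unique, and $a\ge a_*$ means $a\ge\kappa m(a)$.

*Two estimates.* For $c\ge0$, let $\mathbf Q_c$ be the equivalent measure under which $b$ is replaced by $-c$, with expectation $\mathbb E_c$. Write $\Gamma=\Gamma^\Delta$. Under $\mathbf Q_c$, the drift of $\Gamma$ is at most $-e^{-rt}\sigma a\,\Delta Sk$. The local martingale part of $\Gamma$ is bounded below, so it is a supermartingale. Hence $\Gamma$ is a supermartingale, and for $s\le t_1$,

$$\sigma a\,\mathbb E_c\Big(\int_s^{t_1}\Delta Sk\,dt\,\Big|\,\mathcal F_s\Big)\le e^{rt_1}\,\mathbb E_c(\Gamma_s-\Gamma_{t_1}\mid\mathcal F_s). \tag{10.3}$$

Let $J_s:=\min_{[s,t_1]}S$. A share dated $s$ has gain at most $J_{t_1}-J_s$. As in Proposition 4.2, it follows that $U\le\int_0^{t_1}\Delta\,dJ$.

For $s<u\le t_1$,

$$\log J_u-\log J_s=\Big(\min_{t\in[u,t_1]}\ \max_{t'\in[s,u]}(\log S_t-\log S_{t'})\Big)^+ .$$

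Under $\mathbf Q_c$, the process $\log S$ is $\sigma\xi$ plus a decreasing function of time, where $\xi$ is built from the $\mathbf Q_c$-Brownian motion. Dropping that function can only increase the right side. Independence of increments and Proposition 10.2 therefore give

$$\mathbb E_c(\log J_u-\log J_s\mid\mathcal F_s)\le\sigma m(a)\int_s^uk\,dt .$$

We have $dJ\le S\,d\log J$. By Theorem A.2 and (10.3),

$$\mathbb E_c\Big(\int_s^{t_1}\Delta\,dJ\,\Big|\,\mathcal F_s\Big)\le C_0\,\mathbb E_c(\Gamma_s-\Gamma_{t_1}\mid\mathcal F_s),\qquad C_0:=\frac{e^{rt_1}m(a)}{a}. \tag{10.4}$$

*Statement 1.* Take $s=c=0$ in (10.4). This gives $\mathbb E_0U\le-(m(a)/a)\,\mathbb E_0g_1$. We also have $\mathbb E_0g_1\le0$ and $\mathbb E_0g_2\le0$. If $a\ge\kappa m(a)$, then (10.1) gives $\mathbb E_0X^\Delta\le0$.

*Statement 2.* Fix $N$ and $t_1>\delta_1>\dots>\delta_N>0$. At time $t_1-\delta_i$, buy $(N\sigma\sqrt{\delta_i}\,S_{t_1-\delta_i})^{-1}$ shares, and hold them until $t_1$. Let $\delta_1\to0$ and $\delta_{i+1}/\delta_i\to0$. The processes

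$$\frac{S_{t_1-\delta_i(1-u)}/S_{t_1-\delta_i}-1}{\sigma\sqrt{\delta_i}},\qquad0\le u\le1,$$

then converge jointly in law to independent copies $\xi^i$ of $W_u+a\sqrt{1-u}-a$. Independence holds because the rescaled Brownian increments are jointly Gaussian, with cross-covariances at most $\sqrt{\delta_j/\delta_i}$ for $j>i$. Discounting has a vanishing effect.

Date each lot at the lowest price in its holding period. This bounds $g_1+\kappa U$ and $e^{rt_1}\min\Gamma$ from below by variables that converge in law to

$$\frac1N\sum_i\Big[\xi^i_1+\kappa\big(\xi^i_1-\min\xi^i\big)\Big]\qquad\text{and}\qquad\frac1N\sum_i\min\xi^i .$$

By Proposition 10.2, their means are $2\gamma:=\kappa m(a)-a>0$ and $-a-m(a)$. Put $\beta:=a+m(a)+1$. By the law of large numbers, there is a sequence of these positions for which

$$\mathbf P(g_1+\kappa U>\gamma,\ \min\Gamma>-\beta)\to1 .$$

Close each position if $\Gamma$ reaches $-\beta$. The positions are now admissible, and $U\ge0$ and $g_2=0$. So their final wealths have the stated properties. Under any equivalent measure, their expectations are eventually positive.

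*Statement 3.* Suppose that $X^\Delta\ge-\varepsilon$. Let $-\beta$ now denote the essential infimum of $\min_{[0,t_1]}\Gamma$, which is finite. We first bound $\beta$ by a multiple of $\varepsilon$.

Fix $\eta>0$. By continuity, there are a time $s\in(0,t_1)$ and a non-null event $B\in\mathcal F_s$ on which $\Gamma_s<-\beta+\eta$. Shrinking $B$, we may assume that $\min_{[0,s]}S/S_s$ is bounded away from zero on it. For large $c$, the price is then very likely to fall below its earlier minimum by time $t_1$, so that

$$\mathbf Q_c(J_s=J_0\mid\mathcal F_s)\ge3/4\quad\text{on }B .$$

On $B$, the supermartingale property, (10.4) and Markov's inequality show that each of

$$\Gamma_{t_1}+\beta\le4\eta,\qquad\int_s^{t_1}\Delta\,dJ\le4C_0\eta$$

also has conditional probability at least $3/4$. All three events therefore occur together with positive probability, and then $U\le4C_0\eta$.

Given $\mathcal F_{t_1}$, the variable $g_2$ has non-positive mean, so $g_2\le0$ with positive conditional probability. Hence (10.1) implies

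$$-\varepsilon\le(1-\alpha)\lambda\big[e^{rt_1}(4\eta-\beta)+4\kappa C_0\eta\big].$$

Letting $\eta\to0$ gives $(1-\alpha)\lambda\beta\le\varepsilon$. By (10.4), $\mathbb E_0U\le C_0\beta$, and so $\mathbb E_0X^\Delta\le\kappa C_0\varepsilon$. Therefore $\mathbb E_0|X^\Delta|\le(\kappa C_0+2)\varepsilon$, which proves the statement. ■

Without frictions, no free lunch with vanishing risk implies the existence of a separating measure (Delbaen and Schachermayer, 1994). For $0<a<a_*$, this implication fails under a capital gains tax, in a market with one continuous stock.

## 11 Examples

**Example 11.1** *(The American call.)* Let $\sigma$ be constant in (2.1), let $0<\alpha<1$, and let $v$ be the Black–Scholes value of a call. Both tax-free prices equal $v(0,S_0)$. For the buyer, this follows by replicating truncated payoffs. The seller's price is $v(0,S_0)$ for every calendar, by Theorem 9.1. We claim that *the buyer's price equals $v(0,S_0)$ if and only if $D$ is polar.*

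Sufficiency is part of Theorem 8.1. For necessity, repeat the buyer's argument in its second part, with $M_t=e^{-rt}v(t,S_t)$. Inequality (8.1) still holds, and $\min_{[0,d_1]}(M-G^*)>0$ a.s. So, in probability,

$$\Theta^n_{d_1}\to0,\qquad\int_0^{d_1}\big(\Delta^n_t+v_y(t,S_t)\big)^2dt\to0 .$$

Since $0\le v_y\le1$, Proposition 4.2 gives $U^{\Delta^n}_t\le\varrho^t_0+A_t(\Delta^n+v_y)$. If $D$ is not polar, then (8.2) and Proposition 4.3 give

$$\sup_{t\in D}Y^n_t\ge v(0,S_0)-v(\min D,S_0)-2\varrho^{d_1}_0-o(1).$$

The call value is strictly decreasing in time, and $\varrho^{d_1}_0$ is arbitrarily small with positive probability. This contradicts $\Theta^n_{d_1}\to0$. ■

**Example 11.2** *(Need for leverage.)* Let $S$ be regular. Suppose that $|\Delta|\le n$ and $\mathbb E\int\Delta^2\le\varepsilon^2$, with $\varepsilon^2/n^2\le t$. Split the integral in (4.2) at $t-\varepsilon^2/n^2$, and apply the Cauchy–Schwarz inequality to the earlier part. This gives

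$$\mathbb EU^\Delta_t\le C\varepsilon\Big(2+\sqrt{\log(tn^2/\varepsilon^2)}\Big).$$

The largest position must therefore grow exponentially in the squared ratio of harvest to risk. The purchases described in the Introduction achieve this order. ■

**Example 11.3** *(Need for lot selection.)* Let $r=0$, and consider a long position with finitely many steps. Suppose that all shares carry their average cost as basis. Purchases do not change the realized income $Y$. Selling a fraction $p$ of the holding at time $t$ replaces $Y$ by $(1-p)Y+p\,\Gamma_t$. Thus $Y$ is always a convex combination of past values of $\Gamma$, and $|Y|\le\max|\Gamma|$. Under this basis, such positions cannot realize a large loss with a small trading gain. ■

## 12 Concluding remarks

In continuous time, transaction costs and capital gains taxes act on hedging prices in very different ways. An arbitrarily small transaction cost makes the upper price of a call trivial. In our model, a tax at any rate below 100%, with loss carry-forward and finitely many assessments, changes no hedging price. Logarithmic capacity marks the exact boundary of this neutrality.

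Example 11.2 shows that the general strategy requires extreme leverage. Like the theorem of Soner et al. (1995), our result describes what an idealized model implies. In particular, banning short sales does not make a diffusion model with year-end refunds free of arbitrage. Theorem 9.1 has no such drawback for puts and calls, since their hedges hold at most one share.

Several questions remain. For non-polar calendars we have shown that the prices can change, but we have not computed them. We have not treated jumps, restrictions on wash sales, or first-in-first-out accounting. Nor have we determined the limits of the taxed hedging prices in binomial models, where a hedge has to succeed on every path.

## A Appendix: Standard results

**Theorem A.1** *In the market of Section 2, $\max_t|\Gamma^{\Delta^n}_t|\to0$ in probability if and only if $\int_0^T(\Delta^n_t)^2dt\to0$ in probability.*

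This follows from Kallenberg (2002, Proposition 17.6), since $d\langle S^*\rangle/dt$ is continuous and positive.

**Theorem A.2** *Let $J$ be a continuous non-decreasing process on $[0,t]$, not necessarily adapted. Let $g\ge0$ be deterministic and integrable. Suppose that $\mathbb E(J_u-J_s\mid\mathcal F_s)\le\int_s^ug$ for all $s<u\le t$. Then for predictable $f\ge0$,*

$$\mathbb E\Big(\int_s^tf\,dJ\,\Big|\,\mathcal F_s\Big)\le\mathbb E\Big(\int_s^tf_u\,g(u)\,du\,\Big|\,\mathcal F_s\Big).$$

Indeed, the hypothesis orders two finite measures on the predictable rectangles. The order extends to the predictable $\sigma$-algebra by the monotone class theorem.

**Theorem A.3** *In the market of Section 2, the tax-free hedging prices of a bounded continuous American option are given by (1.1), where $\mathcal P$ is the set of equivalent local martingale measures for $S^*$.*

The first formula is the American superhedging theorem of Kramkov (1996). The second follows by applying his European theorem, for each $\tau$, to a constant minus $G^*_\tau$.

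## B Notation

| Symbol | Where defined | Meaning |
|---|---|---|
| $\Gamma^\Delta$ | Sec. 2 | Discounted trading gain |
| $U^\Delta$ | Def. 3.1 | Book gain |
| $D$ | Def. 3.2 | Calendar of assessment dates |
| $\varrho^t_s$, $A_t(\Delta)$ | Sec. 4 | Price range on $[s,t]$; bound on the book gain |
| $H$, $\Lambda$ | Def. 5.1 | Position and yield of a ladder |
| $V$, $Y$, $\Theta$ | Sec. 7 | Value, realized income, tax paid |
| $X^\Delta$, $\kappa$ | Eq. (10.1) | Final wealth with refunds; value of deferral |

## References

- Benjamini, I. and Peres, Y. (1992). Random walks on a tree and capacity in the interval. *Ann. Inst. H. Poincaré Probab. Statist.*, 28:557–592.
- Bouchard, B. and Temam, E. (2005). On the hedging of American options in discrete time markets with proportional transaction costs. *Electron. J. Probab.*, 10:746–760.
- Chalasani, P. and Jha, S. (2001). Randomized stopping times and American option pricing with transaction costs. *Mathematical Finance*, 11:33–77.
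- Constantinides, G. (1983). Capital market equilibrium with personal tax. *Econometrica*, 51:611–636.
- Constantinides, G. (1984). Optimal stock trading with personal taxes: implications for prices and the abnormal January returns. *J. Financial Economics*, 13:65–89.
- Constantinides, G. and Scholes, M. (1980). Optimal liquidation of assets in the presence of personal taxes: implications for asset pricing. *J. Finance*, 35:439–449.
- Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.*, 300:463–520.
- Delbaen, F. and Schachermayer, W. (1995). The existence of absolutely continuous local martingale measures. *Ann. Appl. Probab.*, 5:926–945.
- Dimitrov, A. and Kühn, C. (2026). Optimal investment under capital gains taxes. arXiv:2602.15177.
- Dybvig, P. and Koo, H. K. (1996). Investment with taxes. Working paper, Washington University in St. Louis.
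- Jensen, B. A. (2009). Valuation before and after tax in the discrete time, finite state no arbitrage model. *Annals of Finance*, 5:91–123.
- Kallenberg, O. (2002). *Foundations of Modern Probability*. Springer, 2nd edition.
- Karatzas, I. and Shreve, S. (1998). *Methods of Mathematical Finance*. Springer.
- Kramkov, D. (1996). Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. *Probab. Theory Related Fields*, 105:459–479.
- Kühn, C. (2019). How local in time is the no-arbitrage property under capital gains taxes? *Math. Financ. Econ.*, 13:329–358.
- Kühn, C. and Ulbricht, B. (2015). Modeling capital gains taxes for trading strategies of infinite variation. *Stoch. Anal. Appl.*, 33:792–822.
- Levental, S. and Skorohod, A. V. (1997). On the possibility of hedging options in the presence of transaction costs. *Ann. Appl. Probab.*, 7:410–443.
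- Roux, A. and Zastawniak, T. (2009). American options under proportional transaction costs: pricing, hedging and stopping algorithms for long and short positions. *Acta Appl. Math.*, 106:199–228.
- Scholes, M. (1976). Taxes and the pricing of options. *J. Finance*, 31:319–332.
- Shepp, L. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 40:993–1010.
- Soner, H., Shreve, S., and Cvitanić, J. (1995). There is no nontrivial hedging portfolio for option pricing with transaction costs. *Ann. Appl. Probab.*, 5:327–355.
- Stiglitz, J. (1983). Some aspects of the taxation of capital gains. *J. Public Economics*, 21:257–294.
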